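# Bilinear Factor Penalties for Robust PCA: Sharp Breakdown Points for Randomly Oriented Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many non-convex penalties have been proposed for robust principal component analysis. We ask which of them withstands the most corruption. An adversary who knows an $m\times n$ matrix $L$ of rank $r$ ($m\ge n$) may alter a fraction $\alpha$ of every row and column. The breakdown point of a model is the supremum of the $\alpha$ for which $L$ remains its unique global minimizer. Let $w$ be the largest number of singular values of $L$ in one interval $[2^a,2^{a+1})$. For every $L$, we prove that no model with separable concave penalties on singular values and residuals has breakdown point above $4/\sqrt w$.

Now let the singular vectors be uniformly random, with $r\le cn$ and $m\le e^n$. For each fixed $0<p<1$, we prove that the tuned Schatten-$p$/$\ell_p$ model has breakdown point of order $(w+\log m)^{-1/2}$ with high probability. The double nuclear norm and Frobenius/nuclear models are therefore optimal in this class, up to a constant, whenever $w\ge\log m$. The convex model has breakdown point of order $(r+\log m)^{-1/2}$, and even rank plus $\ell_0$ minimization cannot exceed $4/\sqrt r$. The gain over the convex model can reach order $\sqrt{n/\log n}$, but is $O(\sqrt{2+\log\kappa})$ for condition number $\kappa$.

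## 1 Introduction

Robust principal component analysis (RPCA) separates a data matrix into a low-rank part and sparse gross errors. The usual starting point is to penalize the rank and the number of errors. Principal component pursuit (PCP) replaces these by the nuclear norm and the $\ell_1$-norm [2], [3]. A large literature uses concave functions instead, on the ground that they approximate the original problem more closely [8], [9].

Shang *et al.* [1] argued for power functions, because outliers and singular values in vision data are heavy-tailed. They expressed the Schatten-$1/2$ and $2/3$ quasi-norms through convex penalties on two factors, and paired them with the $\ell_{1/2}$ and $\ell_{2/3}$ losses. The resulting models, $(\mathrm{S+L})_{1/2}$ and $(\mathrm{S+L})_{2/3}$, performed well in their experiments. A theoretical comparison with the nuclear norm was left open. In particular, it is not clear whether the shape of the spectrum can make these models more robust, or whether another penalty would do better.

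We answer these questions for adversarially placed outliers, which include contiguous occlusions. The deciding quantity is $w$, the largest number of singular values in one octave. Our contributions are the following.

1) For uniformly random singular vectors, any fixed spectrum, $r\le cn$ and $n\le m\le e^n$, we determine the breakdown point of the Schatten-$p$/$\ell_p$ model up to constants depending on $p$. With high probability it is of order $(w+\log m)^{-1/2}$ for $0<p<1$, and $(r+\log m)^{-1/2}$ for $p=1$.

2) For every matrix, no separable concave model has breakdown point above $4/\sqrt w$, even if its penalties are designed for that matrix. So in the setting of 1), the models of [1] are optimal in this class up to a constant once $w\ge\log m$.

3) The rank, the nuclear norm, and SCAD or MCP of fixed shape are all limited to $O(r^{-1/2})$. Thus a quasi-norm can be far more robust than the rank problem it is meant to approximate. A fixed concave spectral penalty can match it on all spectra only if it grows like a power strictly between $0$ and $1$.

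4) The recovery guarantee is deterministic under a transversality condition on the singular subspaces. It allows dense noise, and missing entries within the same budget as the outliers.

All results concern global minimizers. We do not show that an efficient algorithm finds them when $p<1$.

## 2 Related Work

Throughout, $m\ge n$, $N=mn$, and $L=U\Sigma V^T\ne0$ is a compact SVD with singular values $\sigma_1\ge\dots\ge\sigma_r$. We study

$$\min_{\operatorname{rank}X\le d}\ \lambda\|X\|_{S_p}^p+\|\mathcal P_\Omega(D-X)\|_{\ell_p}^p,\qquad 0<p\le1,\tag{1}$$

where $\Omega$ is the observed set and $d\ge r$. For $\operatorname{rank}X\le d$, Theorems 1 and 2 of [1] state that

$$\min\tfrac12(\|X_1\|_*+\|X_2\|_*)=\|X\|_{S_{1/2}}^{1/2},\qquad \min\tfrac13(\|X_1\|_F^2+2\|X_2\|_*)=\|X\|_{S_{2/3}}^{2/3},$$

over factorizations $X=X_1X_2^T$ with $d$ columns. Hence $(\mathrm{S+L})_{1/2}$ and $(\mathrm{S+L})_{2/3}$ are instances of (1).

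### 2.1 Convex Nuclear Norm Minimization

Under incoherence, PCP corrects a constant fraction of randomly located errors [2], [6]. For arbitrary locations, the classical guarantees allow a fraction of order $1/(\mu r)$ in each row and column, where $\mu$ is the coherence [3]–[5]. Alternating projections attain the same order [7]. For random singular vectors, the case $p=1$ of Theorem 1 replaces this order by its square root, and shows that this is sharp.

### 2.2 Non-Convex Formulations

Nie *et al.* [8] combined Schatten and entrywise quasi-norms in the LpSq model. Other proposals include the concave functions collected in [9], the weighted nuclear norm [10] and the truncated nuclear norm [11].

Existing guarantees for Schatten quasi-norms include recovery under restricted isometry [12] and error bounds for critical points [13], [14]. For sparse vectors, the benefit of $\ell_p$ methods is known to depend on the distribution of the non-zero entries [15]. We know of no earlier determination of the breakdown point of (1) for $p<1$. Table 1 collects our bounds.

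**Table 1.** Breakdown points. The last column holds under the assumptions of Theorem 1.

| Model | Upper bound for every $L$ | Exact order |
|---|---|---|
| PCP | $4/\sqrt r$ | $(r+\log m)^{-1/2}$ |
| Rank $+\ \ell_0$ | $4/\sqrt r$ | |
| SCAD, MCP, capped $\ell_1$ (fixed shape) | $C/\sqrt r$ | |
| Nuclear norm with fixed non-decreasing weights $+\ \ell_1$ | $2/\sqrt r$ | |
| LpSq with unequal exponents | $1/n$ | |
| Any separable concave model | $4/\sqrt w$ | |
| $(\mathrm{S+L})_{1/2}$, $(\mathrm{S+L})_{2/3}$ | $C/\sqrt w$ | $(w+\log m)^{-1/2}$ |

## 3 Breakdown Points of Penalized Models

This section defines the quantities involved and states the results. Sections 4 and 5 and the appendices contain the proofs.

### 3.1 Schatten Quasi-Norm Models

**Definition 1.** A set of positions is *$\alpha$-sparse* if it has at most $\alpha n$ elements in each row and at most $\alpha m$ in each column. A model *tolerates* $\alpha$ at $L$ if $L$ is its unique minimizer for all fully observed data $D=L+S$ such that $S$ has $\alpha$-sparse support. Its *breakdown point* is the supremum of the tolerated $\alpha\in[0,1]$, or $0$ if there are none. We write $\alpha_p(L)$ for the supremum over $\lambda>0$ of the breakdown point of (1).

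**Definition 2.** The *octaves* of $L$ are the sets $I_a=\{l:2^a\le\sigma_l<2^{a+1}\}$, $a\in\mathbb Z$. For an index set $I$, let

$$\nu(I)=\max\Big\{m\max_i\sum_{l\in I}U_{il}^2,\ \ n\max_j\sum_{l\in I}V_{jl}^2\Big\}.$$

Put $w=\max_a|I_a|$ and $\nu=\max_a\nu(I_a)$. Set $\nu_p=\nu$ for $p<1$, and $\nu_1=\nu(\{1,\dots,r\})$.

Thus $\nu_1$ is the usual quantity $\mu r$, and $1\le w\le\nu\le\nu_1$.

**Theorem 1.** *Fix $p\in(0,1]$. There are $c,C>0$, depending only on $p$, with the following property. Let $n\le m\le e^n$, $r\le cn$ and $d\ge r$. Fix the singular values, and let $U$ and $V$ each be a uniformly distributed orthonormal frame, not necessarily independent. Put $w_p=w$ for $p<1$, and $w_1=r$. With probability at least $1-C/n$,*

$$\frac{c}{\sqrt{w_p+\log m}}\le\alpha_p(L)\le\frac{C}{\sqrt{w_p+\log m}}.$$

For example, take $m=n$, $r=\lfloor cn\rfloor$ and $\sigma_l=2^{-l}$. The models of [1] then correct order $n/\sqrt{\log n}$ arbitrary errors in each row and column. PCP corrects only order $\sqrt n$.

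A large gain needs a wide spectrum, because $r\le w(2+\log_2\kappa)$ with $\kappa=\sigma_1/\sigma_r$. For a power law $\sigma_l=l^{-b}$ with fixed $b$, we have $w\asymp r$, and the gain is at most a constant.

### 3.2 Deterministic Recovery Guarantee

**Definition 3.** A subspace of $\mathbb R^m$ with orthogonal projection $P$ is *$(s,\varepsilon)$-transversal* if

$$\operatorname{Tr}(PP_W)\le\varepsilon\dim W$$

for every subspace $W$ spanned by vectors that each have at most $sm$ non-zero entries.

This is a quantitative Euclidean version of a property of random codes used by Kalachev and Panteleev [16].

**Theorem 2.** *For each $p\in(0,1]$ there is $\varepsilon_p\in(0,1/2]$ such that, for each $s\in(0,1)$, the following holds with constants $c_0,C_0>0$ depending only on $p$ and $s$. Suppose that the column and row spaces of $L$ are $(s,\varepsilon_p)$-transversal, that $\alpha>0$, and that*

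$$C_0(\alpha^2N)^{1-p/2}\le\lambda\le c_0(N/\nu_p)^{1-p/2}.\tag{2}$$

*Let $D$ be arbitrary, and let $\Theta$ be any $\alpha$-sparse set containing the unobserved positions. Then every $X$ whose objective value in (1) is at most that of $L$ satisfies*

$$\|X-L\|_{\ell_p}^p\le4\|\mathcal P_{\Theta^c}(D-L)\|_{\ell_p}^p.$$

*In particular, if $D=L$ outside $\Theta$, then $L$ is the unique minimizer.*

The left end of (2) does not involve the rank or the spectrum of $L$.

**Proposition 1.** *For each $\varepsilon\in(0,1)$ there are $s,c,C>0$ such that a uniformly random subspace of $\mathbb R^m$ of dimension $r\le sm$ is $(s,\varepsilon)$-transversal with probability at least $1-Ce^{-cm}$.*

Some assumption beyond a bound on $\nu$ is needed. If the row space contains a sparse vector $v$, then adding $\tau e_1v^T$ to $L$ changes the penalty by $O(\tau)$. Treating the same perturbation as an error costs order $\tau^p$. So for $p<1$, recovery fails for small $\tau$.

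### 3.3 General Concave Penalties

Let $f,g:[0,\infty)\to[0,\infty)$ be concave and non-decreasing, with $f(0)=g(0)=0$. Jumps at $0$ are allowed. The associated *separable concave model* is

$$\min_X\ \sum_lf(\sigma_l(X))+\sum_{i,j}g(|D_{ij}-X_{ij}|).\tag{3}$$

Define

$$w_f=\max_{t>0}\#\big\{l\le r:\ f(\sigma_l)-f((\sigma_l-t)_+)\ge f(t)/2\big\}.$$

Taking $t=2^{a+1}$ shows that $w_f\ge|I_a|$, so $w_f\ge w$.

**Theorem 3.** *For every $L\neq0$:*

*(I) The breakdown point of (3) is at most $4/\sqrt{w_f}\le4/\sqrt w$.*

*(II) For every $p\in(0,1]$ and $d\ge r$, we have $\alpha_p(L)\le\max\{1/n,\ 8/(p\sqrt{\nu_p})\}$.*

Call $f\not\equiv0$ of *power type* if there are $0<a\le b<1$ and $C$ such that

$$C^{-1}(y/x)^a\le f(y)/f(x)\le C(y/x)^b\qquad\text{for all }0<x\le y.$$

**Proposition 2.**

*(I) For the rank and the nuclear norm, $w_f=r$.*

*(II) Let $f(x)=\lambda h(x/a)$, where $h$ is bounded and has finite positive slope at $0$. Then $w_f\ge r/C_h$ for all $\lambda,a>0$, where $C_h$ depends only on $h$.*

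*(III) Suppose that $f\not\equiv0$ is not of power type. Fix $p\in(0,1)$ and an integer $M\ge1$. For all large $m=n$ there is a spectrum such that, with random singular vectors and with probability at least $1-C_p/n$, every model with penalties $(\lambda f,g)$ has breakdown point at most $C_pM^{-1/2}\alpha_p(L)$.*

## 4 Recovery Analysis

Convex duality is not available for $p<1$. We instead write the quasi-norm as an integral of smoothed ranks. At each scale, a perturbation with sparse rows and columns adds almost all of its own smoothed rank to that of $L$, up to a linear term. The linear terms are then summed by parts across scales.

### 4.1 The Smoothed Rank

Write $\|\cdot\|$ for the operator norm, and let $\psi(x)=x^2/(1+x^2)$. For a matrix $X$, define

$$A_X=XX^T(I+XX^T)^{-1},\qquad B_X=X^TX(I+X^TX)^{-1},$$

$$\widehat X=(I-A_X)X=X(I-B_X),\qquad G(X)=2\widehat X(I-B_X),$$

$$\Psi(X)=\operatorname{Tr}A_X=\sum_l\psi(\sigma_l(X)).$$

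With $z_p=\int_0^\infty t^{p-1}(1+t^2)^{-1}dt$, we have

$$\int_0^\infty\Psi(X/t)\,t^{p-1}dt=z_p\|X\|_{S_p}^p.\tag{4}$$

The SVD shows that $\|\widehat X\|\le1/2$, $\|G(X)\|\le1$, $A_X^2\preceq A_X$ and $\widehat X\widehat X^T\preceq A_X$. By interlacing, zeroing rows or columns does not increase $\Psi$, and a perturbation of rank $k$ changes it by at most $k$. Completing the square gives

$$\Psi(X)=\max_Y\ 2\operatorname{Tr}(YX)-\|YX\|_F^2-\|Y\|_F^2,\tag{5}$$

with the maximum at $Y=\widehat X^T$. We also use the transposed forms of these facts and of the lemmas below.

**Lemma 1.** *For an orthogonal projection $P$, we have $\operatorname{Tr}(PA_{X+Y})\le2\operatorname{Tr}(PA_X)+2\|Y\|_F^2$.*

*Proof.* The function $h(x)=x/(1+x)$ is operator monotone, so $A_{X+Y}\preceq h(2XX^T+2YY^T)$. The difference $h(2XX^T+2YY^T)-h(2XX^T)$ is positive semi-definite. Its trace is at most $2\|Y\|_F^2$, since $h'\le1$. Finally, $h(2XX^T)\preceq2A_X$. ∎

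**Lemma 2.** *Let $L=PLQ$ for orthogonal projections $P,Q$, and put $e(H)=\operatorname{Tr}(PA_H)+\operatorname{Tr}(QB_H)$. For every $H$,*

$$\Psi(L+H)\ge\Psi(L)+\Psi(H)+\langle G(L),\widehat H\rangle-4e(H).$$

*Proof.* Let $Z=(I-P)H$, $J=(I+Z^TZ)^{-1/2}$ and $M=PHJ$. Then $I+H^TH=J^{-1}(I+M^TM)J^{-1}$, so $I-B_H=J(I-B_M)J$. It follows that

$$P\widehat H=\widehat MJ,\qquad\operatorname{Tr}(PA_H)=\Psi(M),\qquad\Psi(H)\le\Psi(Z)+\Psi(M).\tag{6}$$

Obtain $M'$ from $M$ by replacing the singular values above $1$ with $0$. Comparing singular values one at a time gives

$$\operatorname{rank}(M-M')+\|M'\|_F^2\le2\Psi(M),\qquad\|M'-\widehat M\|_*\le\Psi(M).\tag{7}$$

Set

$$H'=Z+M'J^{-1},\qquad T=\widehat L^TM',\qquad Y=\widehat L^T+\widehat Z^T-TJZ^T.$$

The columns of $Z$ are orthogonal to those of $L$ and $M'$. Therefore

$$Y(L+H')=B_L+B_Z+TJ,$$

$$\|Y\|_F^2=\|\widehat L\|_F^2+\|\widehat Z\|_F^2+\|TJZ^T\|_F^2-2\langle B_Z,TJ\rangle.$$

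Also $\|TJ\|_F^2+\|TJZ^T\|_F^2=\|T\|_F^2$. Substituting in (5), we obtain

$$\Psi(L+H')\ge\Psi(L)+\Psi(Z)-2\langle B_L,B_Z\rangle+\langle G(L),M'J\rangle-\|T\|_F^2.$$

Since $B_L\preceq Q$ and $B_Z\preceq B_H$, we have $\langle B_L,B_Z\rangle\le\operatorname{Tr}(QB_H)$. By (6) and (7),

$$\langle G(L),M'J\rangle\ge\langle G(L),\widehat H\rangle-\Psi(M).$$

Finally, $\|T\|_F\le\|M'\|_F$ and $\Psi(L+H)\ge\Psi(L+H')-\operatorname{rank}(M-M')$. After replacing $\Psi(Z)$ by $\Psi(H)$ using (6), the total loss is at most $4\Psi(M)+2\operatorname{Tr}(QB_H)\le4e(H)$. ∎

The next lemma shows that the cost of deleting rows is governed by $\widehat L$. Very large and very small singular values of $L$ contribute little to it.

**Lemma 3.** *Let $\Pi$ be an orthogonal projection with $\|\Pi A_L\Pi\|\le1/2$. Put $L'=(I-\Pi)L$ and $\eta=\|\Pi\widehat L\|_F$. Then*

$$\Psi(L)-\Psi(L')\le2\eta^2,\qquad\|\widehat{L'}-\widehat L\|_F\le3\eta,\qquad\|G(L')-G(L)\|_F\le7\eta.$$

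*Proof.* Let $T=(I-\Pi A_L\Pi)^{-1}$, so $\|T\|\le2$. The Woodbury formula gives

$$B_L-B_{L'}=\widehat L^T\Pi T\Pi\widehat L.$$

This matrix has trace at most $2\eta^2$ and Frobenius norm at most $\eta$. Consequently $\widehat{L'}=(I-\Pi)(\widehat L+A_L\Pi T\Pi\widehat L)$, which gives the second bound. The third follows from

$$G(L')-G(L)=2(\widehat{L'}-\widehat L)(I-B_{L'})+2\widehat L(B_L-B_{L'}).\qquad∎$$

### 4.2 Sparse Matrices

**Lemma 4.** *If $P$ projects onto an $(s,\varepsilon)$-transversal subspace and each column of $S$ has at most $sm$ non-zero entries, then $\operatorname{Tr}(PA_S)\le\varepsilon\Psi(S)$.*

*Proof.* We use the expected projection identity for determinantal sampling (see [18]). Expansion in principal minors gives

$$\det\big(I+S^T(I+uP)S\big)=\sum_J\det\big(S_J^T(I+uP)S_J\big),$$

where $J$ runs over the linearly independent sets of columns. Let $W_J$ be the span of $S_J$, and let $\pi_J=\det(S_J^TS_J)/\det(I+S^TS)$. Differentiating at $u=0$ yields

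$$\operatorname{Tr}(PA_S)=\sum_J\pi_J\operatorname{Tr}(PP_{W_J}).$$

The same identity with $P=I$ reads $\Psi(S)=\sum_J\pi_J\dim W_J$. Compare the two sums term by term. ∎

**Lemma 5.** *If $S$ has $\beta$-sparse support and $K=\beta\sqrt N$, then at most $2K^2\Psi(S)$ entries of $S$ exceed $1/K$ in modulus.*

*Proof.* Let $d_i$ be the squared norm of row $i$. Cauchy–Schwarz in each column gives $SS^T\preceq\beta m\operatorname{diag}(d_i)$. Hence

$$\Psi(S)=\operatorname{Tr}\big(SS^T(I+SS^T)^{-1}\big)\ge\sum_i\frac{d_i}{1+\beta md_i}.$$

If row $i$ has $k_i\le\beta n$ entries above $1/K$, then $d_i\ge k_i/K^2$. Its term is therefore at least $k_i/(2K^2)$. ∎

### 4.3 Summation over Scales

From now on, $P$ and $Q$ project onto the column and row spaces of $L$. Both are $(s,\varepsilon)$-transversal, with $\varepsilon\le1/2$. The letter $C$ denotes absolute constants, and $C_p$ denotes constants depending only on $p$.

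Since $x/(1+x^2)\le\min\{x,1/x\}$, summing over octaves gives, for every $t>0$,

$$\|e_i^T\widehat{L/t}\|_2^2\le4\nu/m,\qquad\|\widehat{L/t}\,e_j\|_2^2\le4\nu/n.\tag{8}$$

Since $\psi(x)-\psi(x/2)\le3x^2/(1+x^2)^2$, it follows that

$$\Psi(L/t)-\Psi(L/(2t))\le12\nu.\tag{9}$$

Fix a matrix $H$ and a number $\delta>0$ with $\delta^2N\ge\nu_p$. An entry is *large at scale $t$* if $|H_{ij}|>\delta t$. Let $a(t)$ be the number of large entries, and put

$$b(t)=\sum_{i,j}\min\{\delta^2,H_{ij}^2/t^2\},\qquad E=\|H\|_{\ell_p}^p.$$

Then $\delta^2a(t)\le b(t)$ and $b(t/2)\le4b(t)$. Direct integration gives

$$\int_0^\infty a(t)t^{p-1}dt=\frac{\delta^{-p}E}{p},\qquad\int_0^\infty b(t)t^{p-1}dt\le\frac{2\delta^{2-p}E}{p}.\tag{10}$$

Call $t$ *dense* if $a(t)>s^2N$, and *regular* otherwise. Every scale above a regular scale is regular. We define $H_t$ as follows.

- At a dense scale, $H_t=0$.
- At a regular scale, start from $H/t$. Zero every row in which $H$ has more than $sn$ large entries, and every column in which it has more than $sm$.

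At a regular scale, the deleted fraction of rows, and of columns, is at most $a(t)/(sN)\le s$. Put

$$\phi(t)=\Psi(H_t),\qquad\rho(t)=\varepsilon\phi(t)+b(t)/s^2,\qquad\Phi=\int_0^\infty\phi(t)t^{p-1}dt<\infty.$$

Write $H_t=S_t+F_t$, where $S_t$ keeps the large entries. Then $S_t$ has $s$-sparse support and $\|F_t\|_F^2\le b(t)$. Both properties survive further deletion of rows and columns. So if $H'$ is $H_t$, or is obtained from it by such deletions, Lemmas 1 and 4 give

$$e(H')\le8\varepsilon\big(\Psi(H')+b(t)\big)+4b(t)\le8\rho(t).\tag{11}$$

**Lemma 6.** *Let $\Delta(t)=\Psi((L+H)/t)-\Psi(L/t)$. At every regular scale,*

$$\Delta(t)\ge\tfrac12\phi(t)+\langle G(L/t),\widehat{H_t}\rangle-C\rho(t).$$

*Proof.* Let $\Pi$ and $\Pi'$ project onto the deleted rows and columns, and let $L^\circ=(I-\Pi)(L/t)(I-\Pi')$. Transversality with $\dim W=1$ gives $\|\Pi P\Pi\|\le1/2$ and $\|\Pi'Q\Pi'\|\le1/2$.

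By (8), both $\|\Pi\widehat{L/t}\|_F^2$ and $\|\widehat{L/t}\,\Pi'\|_F^2$ are at most $\eta^2:=4b(t)/s$. Apply Lemma 3 to the rows and then to the columns. In the second application, its parameter is at most $4\eta$. Thus

$$\Psi(L/t)-\Psi(L^\circ)\le34\eta^2,\qquad\|G(L^\circ)-G(L/t)\|_F\le35\eta.\tag{12}$$

Since $U^T(I-\Pi)U\succeq I/2$, the projection onto the range of $(I-\Pi)U$ is at most $2(I-\Pi)P(I-\Pi)$. The same holds on the right. Apply Lemma 2 to $L^\circ$ with these projections. As $H_t$ vanishes on the deleted rows and columns,

$$\Psi((L+H)/t)\ge\Psi(L^\circ+H_t)\ge\Psi(L^\circ)+\phi(t)+\langle G(L^\circ),\widehat{H_t}\rangle-8e(H_t).$$

Now use (11), (12), $\|\widehat{H_t}\|_F^2\le\phi(t)$, and $35\eta\sqrt{\phi(t)}\le\phi(t)/2+C\eta^2$. ∎

The linear term in Lemma 6 is handled through its increments between adjacent scales.

**Lemma 7.** *Suppose that $\Gamma=P\Gamma Q$ and $\|\Gamma\|\le1$. Suppose also that the rows of $\Gamma$ have squared norm at most $\nu_p/m$, and its columns at most $\nu_p/n$. Then $R_t=\widehat{H_t}-\frac12\widehat{H_{t/2}}$ satisfies $|\langle\Gamma,R_t\rangle|\le C\rho(t)$ for every $t>0$.*

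*Proof.* If $t$ is dense, then $R_t=0$. If $t$ is regular and $t/2$ is dense, then

$$\nu_p\le\delta^2N\le\delta^2a(t/2)/s^2\le4\rho(t).\tag{13}$$

In that case $|\langle\Gamma,R_t\rangle|\le\|\Gamma\|_F\|P\widehat{H_t}\|_F\le\sqrt{\nu_pe(H_t)}\le C\rho(t)$.

Suppose that both scales are regular. Let $\Pi$ project onto the rows deleted at $t/2$, and put $H'=(I-\Pi)H_t$. We have

$$(I-A_{H'})(I-\Pi)\widehat{H_t}=\widehat{H'}(I-B_{H_t}),\qquad A_{H'}\Pi=0.$$

Rearranging gives

$$\widehat{H_t}-\widehat{H'}=\Pi\widehat{H_t}+A_{H'}\widehat{H_t}-\widehat{H'}B_{H_t}.$$

Using $\Gamma=P\Gamma Q$ and Cauchy–Schwarz,

$$|\langle\Gamma,\widehat{H_t}-\widehat{H'}\rangle|\le\|\Pi\Gamma\|_F\sqrt{e(H_t)}+2\sqrt{e(H')e(H_t)}.$$

This is at most $C\rho(t)$, by (11) and because $\|\Pi\Gamma\|_F^2\le\nu_pa(t/2)/(sN)\le4b(t)/s$.

The transposed argument bounds the change from $H'$ to $H''$, the matrix in which the columns deleted at $t/2$ are also zeroed. Note that $H_{t/2}=2H''$.

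Finally, let $H''=\sum_lx_lu_lv_l^T$ be an SVD. The matrix $\widehat{H''}-\frac12\widehat{2H''}$ has the same singular vectors, with coefficients

$$0\le\frac{x_l}{1+x_l^2}-\frac{x_l}{1+4x_l^2}\le\psi(x_l).$$

Its inner product with $\Gamma$ has modulus at most $\sum_l\psi(x_l)\|Pu_l\|_2\|Qv_l\|_2\le e(H'')/2\le4\rho(t)$. ∎

**Proposition 3.** *There is $\varepsilon_p>0$, depending only on $p$, such that for $\varepsilon\le\varepsilon_p$,*

$$z_p\big(\|L+H\|_{S_p}^p-\|L\|_{S_p}^p\big)\ge\tfrac14\Phi-C_ps^{-2}\delta^{2-p}E.$$

*Proof.* Fix $u\in[1,2)$. All sums below run over the grid $\{2^ju:j\in\mathbb Z\}$.

We first remove the dense scales. If the grid has a dense point, let $t_0$ be its smallest regular point. Monotonicity of $\psi$ and (9) give

$$\Delta(2^{-k}t_0)\ge\Delta(t_0)-12\nu k\qquad(k\ge0),$$

and $\nu\le4\rho(t_0)$ by (13). Set $\omega_{t_0}=(1-2^{-p})^{-1}$ when $t_0$ exists, and $\omega_t=1$ at all other regular points. Lemma 6 yields

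$$\sum_tt^p\Delta(t)\ge\tfrac12\sum_tt^p\phi(t)-C_p\sum_tt^p\rho(t)+\sum_{t\text{ regular}}\omega_tt^p\langle G(L/t),\widehat{H_t}\rangle.\tag{14}$$

Since $t\widehat{H_t}\to0$ as $t\to0$, telescoping gives $t\widehat{H_t}=\sum_{\tau\le t}\tau R_\tau$. So the last sum in (14) equals

$$\sum_{\tau\text{ regular}}\tau^p\langle\Gamma_\tau,R_\tau\rangle,\qquad\Gamma_\tau=\sum_{t\ge\tau}\omega_t(t/\tau)^{p-1}G(L/t).$$

The double series converges absolutely, because $\|t\widehat{H_t}\|\le\min\{t,\|H\|\}$ and $\|G(L/t)\|\le\min\{1,2\sigma_1/t\}$.

The sum of $2x/(1+x^2)^2$ over any dyadic grid is bounded by an absolute constant. Hence $\Gamma_\tau=U\Lambda V^T$, with $\Lambda$ diagonal and $\|\Lambda\|\le C_p$. Its rows have norm at most $C_p\sqrt{\nu_p/m}$, and its columns at most $C_p\sqrt{\nu_p/n}$:

- For $p=1$, this follows from the definition of $\nu_1$.
- For $p<1$, it follows from (8), the triangle inequality and $\sum_{k\ge0}2^{(p-1)k}<\infty$.

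Lemma 7 now gives $|\langle\Gamma_\tau,R_\tau\rangle|\le C_p\rho(\tau)$. So the last sum in (14) can be absorbed into the preceding term.

Integrate against $du/u$ over $[1,2)$, and use (4) and (10). The left side of the proposition is at least $(\frac12-C_p\varepsilon)\Phi-C_ps^{-2}\delta^{2-p}E$. Choose $\varepsilon_p\le1/2$ with $C_p\varepsilon_p\le1/4$. ∎

The same quantity $\Phi$ controls the mass that $H$ can place on the corrupted positions.

**Proposition 4.** *Let $0<\beta\le s$ and $K=\beta\sqrt N$, and suppose that $\gamma:=K\delta\le1$. For every $\alpha$-sparse set $\Theta$,*

$$\|\mathcal P_\Theta H\|_{\ell_p}^p\le4pK^{2-p}\Phi+\Big(8\gamma^{2-p}+\frac{2\alpha}{s\beta\gamma^p}\Big)E.$$

*Proof.* Let $k(t)$ count the positions in $\Theta$ with $|H_{ij}|>t/K$. We claim that

$$k(t)\le\frac{2\alpha}{s\beta}a(t)+4K^2\big(\phi(t)+b(t)\big).\tag{15}$$

At a dense scale, $k(t)\le\alpha N\le\alpha a(t)/s^2$, which suffices.

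At a regular scale, consider the rows with more than $\beta n$ large entries and the columns with more than $\beta m$. Together they contain at most $2\alpha a(t)/\beta$ positions of $\Theta$. They include all the rows and columns deleted in forming $H_t$.

Zeroing them in $S_t$ leaves a matrix $S'$ with $\beta$-sparse support. Since $1/K\ge\delta$, every remaining counted position is an entry of $S'$ of modulus above $1/K$. Moreover, $\Psi(S')\le\Psi(S_t)\le2\phi(t)+2b(t)$ by Lemma 1. Lemma 5 now gives (15).

Integrate (15) against $pK^{-p}t^{p-1}dt$ and use (10). ∎

**Proof of Theorem 2.** Let $H=X-L$. Define $K$ by $\lambda=32pz_pK^{2-p}$, and put $\beta=K/\sqrt N$ and $\delta=\gamma/K$. Here $\gamma\in(0,s]$ depends only on $p$ and $s$, and is chosen below.

For suitable $c_0$ and $C_0$, condition (2) says that

$$\frac{16\alpha}{s\gamma^p}\le\beta\le\frac{\gamma}{\sqrt{\nu_p}}.$$

In particular, $\beta\le s$ and $\delta^2N\ge\nu_p$. Propositions 3 and 4 therefore apply, and the terms in $\Phi$ cancel:

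$$\lambda\big(\|X\|_{S_p}^p-\|L\|_{S_p}^p\big)-2\|\mathcal P_\Theta H\|_{\ell_p}^p\ge-\Big(C_ps^{-2}\gamma^{2-p}+\frac14\Big)E.$$

Choose $\gamma$ so that the bracket is at most $1/2$.

Let $Z=\mathcal P_{\Theta^c}(D-L)$. By subadditivity of $|\cdot|^p$, the loss at $X$ minus the loss at $L$ is at least

$$E-2\|\mathcal P_\Theta H\|_{\ell_p}^p-2\|Z\|_{\ell_p}^p.$$

So the objective at $X$ minus the objective at $L$ is at least $E/2-2\|Z\|_{\ell_p}^p$. This difference is non-positive by assumption, which gives $E\le4\|Z\|_{\ell_p}^p$. ∎

## 5 Optimality Analysis

A spectral penalty must be strong enough to reject a block of outliers, and weak enough to keep the singular values of $L$. The upper bounds come from comparing these two requirements.

In this section we may assume that a tolerated $\alpha$ is at least $1/n$, since smaller values satisfy all the stated bounds. Put

$$k=\sqrt{\lfloor\alpha m\rfloor\lfloor\alpha n\rfloor}\ge\alpha\sqrt N/2.$$

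Let $S^\tau$ equal $\tau>0$ on a $\lfloor\alpha m\rfloor\times\lfloor\alpha n\rfloor$ block, and $0$ elsewhere. It has $k^2$ non-zero entries, and its only non-zero singular value is $k\tau$.

### 5.1 Proof of Theorem 3

**(I)** Rotfel'd's inequality [19] states that $X\mapsto\sum_lf(\sigma_l(X))$ is subadditive when $f$ is concave and non-decreasing with $f(0)=0$. A jump at $0$ only adds a multiple of the rank, which is also subadditive.

For $D=L+S^{t/k}$, the matrix $L$ must be strictly better than $X=D$. Subadditivity therefore gives

$$f(t)>k^2g(t/k)\qquad\text{for every }t>0.\tag{16}$$

Now take $D=L$, and let $t$ attain the maximum defining $w_f$. Form $X$ by replacing each of the $w_f$ counted singular values with $(\sigma_l-t)_+$. The penalty falls by at least $w_ff(t)/2$.

Since $\|X-L\|_F\le t\sqrt{w_f}$, Jensen's inequality bounds the loss by $Ng(t\sqrt{w_f/N})$. Put $x=k\sqrt{w_f/N}$. Concavity of $g$ and (16) give

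$$w_ff(t)/2<Ng(xt/k)\le N\max\{1,x\}f(t)/k^2.$$

Thus $x^2/2<\max\{1,x\}$, so $x<2$. Hence $\alpha<4/\sqrt{w_f}$.

**(II)** For $D=L+S^\tau$, compare $L$ with the rank-one matrix $S^\tau$ and let $\tau\to\infty$. This gives

$$\lambda\ge k^{2-p}.\tag{17}$$

Next take $D=L$. Suppose that $\nu_p$ is attained at row $i$; the column case is symmetric. Let $X=L-e_i(V\zeta)^T$ with $\zeta\in\mathbb R^r$. Its rank is at most $r$, and its loss is at most $n^{1-p/2}\|\zeta\|_2^p$. Concavity of $A\mapsto\operatorname{Tr}A^{p/2}$, applied to $V^TX^TXV$ at $\Sigma^2$, gives

$$\|X\|_{S_p}^p\le\|L\|_{S_p}^p+\frac p2\sum_l\sigma_l^{p-2}\big(\zeta_l^2-2\sigma_lU_{il}\zeta_l\big).$$

For $p<1$, let $[t/2,t)$ be the octave attaining $\nu$. Take $\zeta_l=\sigma_lU_{il}$ on that octave, and $0$ elsewhere. The penalty falls by at least $\lambda(p/4)t^p\nu/m$, while $\|\zeta\|_2^2\le t^2\nu/m$.

For $p=1$, take $\zeta_l=\tau U_{il}$ for all $l$, and let $\tau\to0$. The penalty falls by at least $\lambda\tau\nu_1/m-O(\tau^2)$, while $\|\zeta\|_2^2=\tau^2\nu_1/m$.

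In both cases, optimality of $L$ requires

$$\lambda\le(4/p)(N/\nu_p)^{1-p/2}.\tag{18}$$

Together with (17), this gives $\alpha\le8/(p\sqrt{\nu_p})$. ∎

For $\alpha\ge1/n$, (17) and (18) show that both ends of (2) are necessary up to constants.

### 5.2 Comparisons with Other Penalties

**Proof of Proposition 2.** (I) Take $t=\sigma_1$ for the rank, and $t=\sigma_r$ for the nuclear norm.

(II) Choose $0<x_0<x_1$ such that $h$ has slope at least $h'(0)/2$ on $[0,x_0]$, and $h(x_1)\ge\frac12\sup h$. The singular values below $ax_0$ are all counted at $t=\sigma_r$. Those above $ax_1$ are all counted at $t=\sigma_1$. The others occupy at most $2+\log_2(x_1/x_0)$ octaves. Hence $r\le(4+\log_2(x_1/x_0))w_f$.

(III) Suppose that for every $t>0$,

$$f(2^{-M}t)<f(t)/2\qquad\text{and}\qquad f(2^Mt)-f(2^Mt-t)<f(t)/2.$$

The first inequality gives $f(2^Mt)\ge2f(t)$. The second, with concavity, gives $f(Rt)\le\frac34Rf(t)$ for $R=2^{M+2}$. Iterating these bounds shows that $f$ is of power type, contrary to assumption.

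So one of the two inequalities fails at some $t$. At that $t$, the definition of $w_f$ counts either all the values $2^{-l}t$ or all the values $2^lt$, for $1\le l\le M$. Use these as singular values, each repeated $\lceil\log n\rceil$ times. Then $w=\lceil\log n\rceil$ and $w_{\lambda f}=Mw$. Apply Theorems 1 and 3(I). ∎

The block $S^\tau$ also gives the two remaining rows of Table 1.

*Unequal exponents.* If $f(x)=\lambda x^q$ and $g(x)=x^p$ with distinct $p,q\in(0,1]$, then (16) fails for some $t$. So no $\alpha\ge1/n$ is tolerated.

*Weighted nuclear norms.* Consider $\sum_l\lambda_l\sigma_l(X)+\|D-X\|_{\ell_1}$, with fixed weights $0\le\lambda_1\le\lambda_2\le\cdots$. This includes the truncated nuclear norm. Comparing $L$ with $S^\tau$ as in (17) gives $\lambda_1\ge k$. For $D=L$, comparing $L$ with $L-\sigma_rUV^T$ then gives $kr\le\|UV^T\|_{\ell_1}\le\sqrt{Nr}$. Hence $\alpha\le2/\sqrt r$.

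## 6 Conclusions and Discussions

For randomly oriented matrices in the range of Theorem 1, the robustness of the Schatten-$p$/$\ell_p$ model with $0<p<1$ is set by the most crowded octave of the spectrum. When that octave holds at least $\log m$ singular values, no separable concave model improves on it by more than a constant. This supports the power penalties of [1].

It also limits what non-convexity can offer. In the same setting, with $r\ge\log m$, no separable concave model improves on PCP by more than $C\sqrt{2+\log_2\kappa}$. These are limits on a class of models, not on all estimators.

The analysis prescribes $\lambda\asymp(\alpha^2mn)^{1-p/2}$. By (17), the default $\lambda=\sqrt n$ of [1] for square matrices tolerates at most $n^{1/3}$ adversarial errors per row when $p=1/2$, and $n^{3/8}$ when $p=2/3$. This does not conflict with the experiments there, which use a local algorithm and non-adversarial errors.

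Three questions remain. The first is whether an efficient algorithm finds the minimizer throughout the range (2). The second is whether the same breakdown point holds when most entries are missing. The third is which exponent gives the best constant.

## References

[1] F. Shang, J. Cheng, Y. Liu, Z.-Q. Luo, and Z. Lin, "Bilinear factor matrix norm minimization for robust PCA: Algorithms and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 40, no. 9, 2018.

[2] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, no. 3, 2011.

[3] V. Chandrasekaran, S. Sanghavi, P. Parrilo, and A. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optim.*, vol. 21, no. 2, 2011.

[4] D. Hsu, S. Kakade, and T. Zhang, "Robust matrix decomposition with sparse corruptions," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[5] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, "Low-rank matrix recovery from errors and erasures," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

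[6] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," *Constr. Approx.*, vol. 37, 2013.

[7] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, "Non-convex robust PCA," in *Proc. Adv. Neural Inf. Process. Syst.*, 2014.

[8] F. Nie, H. Wang, X. Cai, H. Huang, and C. Ding, "Robust matrix completion via joint Schatten $p$-norm and $\ell_p$-norm minimization," in *Proc. IEEE Int. Conf. Data Mining*, 2012.

[9] C. Lu, J. Tang, S. Yan, and Z. Lin, "Generalized nonconvex nonsmooth low-rank minimization," in *Proc. IEEE Conf. Comput. Vis. Pattern Recognit.*, 2014.

[10] S. Gu, Q. Xie, D. Meng, W. Zuo, X. Feng, and L. Zhang, "Weighted nuclear norm minimization and its applications to low level vision," *Int. J. Comput. Vis.*, vol. 121, 2017.

[11] T. Oh, Y. Tai, J. Bazin, H. Kim, and I. Kweon, "Partial sum minimization of singular values in robust PCA: Algorithm and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 38, 2016.

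[12] M. Malek-Mohammadi, M. Babaie-Zadeh, and M. Skoglund, "Performance guarantees for Schatten-$p$ quasi-norm minimization in recovery of low-rank matrices," arXiv:1407.3716, 2014.

[13] F. Shang, Y. Liu, and J. Cheng, "Scalable algorithms for tractable Schatten quasi-norm minimization," in *Proc. AAAI Conf. Artif. Intell.*, 2016.

[14] Y. Chen, D. Sun, and L. Zhang, preprint on factorized Schatten-$q$ matrix recovery, arXiv:2606.29973, 2026.

[15] L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long, "Does $\ell_p$-minimization outperform $\ell_1$-minimization?" *IEEE Trans. Inform. Theory*, vol. 63, 2017.

[16] G. Kalachev and P. Panteleev, "Two-sided robustly testable codes," arXiv preprint, 2022.

[17] A. Barvinok, "Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits," *Found. Comput. Math.*, vol. 2, 2002.

[18] M. Dereziński, R. Khanna, and M. W. Mahoney, "Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method," in *Proc. Adv. Neural Inf. Process. Syst.*, 2020.

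[19] R. C. Thompson, "Convex and concave functions of singular values of matrix sums," *Pacific J. Math.*, vol. 66, 1976.

[20] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[21] W. Fulton and J. Harris, *Representation Theory: A First Course*. Springer, 1991.

## Appendix A: Proof of Proposition 1

A sparse basis of $W$ can be arbitrarily ill-conditioned, so a net of sparse vectors does not give a net of subspaces. We instead bound a supremum by a high moment on a group orbit, following an idea of Barvinok [17].

Take $s\le1/16$. Let $\Gamma_1,\Gamma_2$ be independent real standard Gaussian $r\times m$ matrices, and let $P$ project onto the row space of $\Gamma_1$. By [20], the singular values of each lie within $\sqrt r+y$ of $\sqrt m$, except with probability $2e^{-y^2/2}$. So, except with probability $4e^{-m/32}$, they all lie in $[\sqrt m/2,3\sqrt m/2]$. Call this event $\mathcal E$, and put

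$$M=\frac1{9m}(\Gamma_1+\mathrm i\Gamma_2)^*(\Gamma_1+\mathrm i\Gamma_2).$$

For a real subspace $W$ with orthonormal basis $O$, let $F(W)=\det(I+O^TMO)$. On $\mathcal E$, we have $0\preceq M\preceq I$ and $\Gamma_1^T\Gamma_1\succeq(m/4)P$. Therefore

$$\log F(W)\ge\tfrac12\operatorname{Tr}(O^TMO)\ge\frac{\|\Gamma_1O\|_F^2}{18m}\ge\frac{\operatorname{Tr}(PP_W)}{72}.\tag{19}$$

Fix $1\le j\le m$. Let $\mathcal H$ be the complex span of the tensors $(x_1\wedge\dots\wedge x_j)^{\otimes m}$, with $x_l\in\mathbb C^m$. The natural representation $\pi$ of $GL_m(\mathbb C)$ on $\mathcal H$ is generated by the highest weight vector $(e_1\wedge\dots\wedge e_j)^{\otimes m}$. It is therefore irreducible, and remains so on the unitary group [21].

The operator $T=\pi(I+M)$ is positive. The law of $M$ is invariant under unitary conjugation, so Schur's lemma gives $\mathbb ET=\theta I$ for a scalar $\theta$. Evaluate at the highest weight vector, and write $M_j$ for the leading $j\times j$ block of $M$. Then

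$$\theta=\mathbb E\det(I+M_j)^m\le\mathbb Ee^{m\operatorname{Tr}M_j}=\mathbb Ee^{\chi^2_{2rj}/9}=(9/7)^{rj}\le e^{rj}.$$

Fix $j$ supports, each of size $k=\lfloor sm\rfloor$, and restrict each $x_l$ to its support. The tensor $(x_1\wedge\dots\wedge x_j)^{\otimes m}$ is a homogeneous polynomial of degree $m$ in each $x_l$. These tensors therefore span a deterministic subspace $\mathcal H'\subset\mathcal H$ with

$$\dim\mathcal H'\le\binom{m+k-1}{k-1}^j\le\binom{2m}k^j.$$

Suppose that such real vectors form a basis of $W$. Scale them so that $\xi=(x_1\wedge\dots\wedge x_j)^{\otimes m}$ is a unit vector. Then

$$F(W)^m=\langle T\xi,\xi\rangle\le\operatorname{Tr}(P_{\mathcal H'}T).$$

The right side has expectation $\theta\dim\mathcal H'$. Summing over the $\binom mk^j$ choices of supports gives

$$\mathbb E\sup_WF(W)^m\le\binom{2m}k^{2j}e^{rj}\le\exp\big(jm[2s\log(2e/s)+s]\big).$$

Here the supremum is over all $j$-dimensional subspaces in Definition 3.

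Choose $s$ so that the square bracket is at most $\varepsilon/144$. By Markov's inequality, $\sup_W\log F(W)>\varepsilon j/72$ has probability at most $e^{-\varepsilon jm/144}$. Sum over $j\ge1$ and apply (19) on $\mathcal E$. ∎

## Appendix B: Proof of Theorem 1

Apply Proposition 1 with $\varepsilon=\varepsilon_p$, so that $s$ depends only on $p$. For $r\le sn$, both singular subspaces are $(s,\varepsilon_p)$-transversal, except with probability $Ce^{-cn}$.

Each row of $U$ is distributed as the first $r$ coordinates of a uniform unit vector in $\mathbb R^m$. For a fixed index set $I$, concentration on the sphere gives

$$\mathbb P\Big\{m\sum_{l\in I}U_{il}^2>C(|I|+\log m)\Big\}\le2m^{-4}.$$

The same bound holds for $V$, with $n$ in place of the leading factor $m$. Take a union bound over all rows of $U$ and $V$, and over the non-empty octaves and the full index set. This gives $\nu_p\le C(w_p+\log m)$, except with probability $C/m$.

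Conversely, $\nu_p\ge w_p$ by averaging over rows. The first column of $U$ is distributed as a normalized Gaussian vector, so $m\max_iU_{i1}^2\ge c\log m$, except with probability $C/m$. Hence $\nu_p\asymp w_p+\log m$.

The range (2) is non-empty when $\alpha\le c/\sqrt{\nu_p}$, so Theorem 2 gives the lower bound. Theorem 3(II) gives the upper bound. Its term $1/n$ is absorbed, because $w_p+\log m\le2n$. ∎
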